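# A Sharp Lower Bound on Site Size for Distributed Projection-posteriors in Additive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse projection-posterior of Pal and Ghosal can be computed from $X^\top X$, $X^\top Y$ and $Y^\top Y$, and has been recommended for studies whose sites cannot share raw data. We determine how far this advantage extends in the B-spline additive model with $K$ covariates and $L$ knot intervals per covariate. With the noise level and tuning constants given, every exact one-round implementation reveals a site's $X^\top X$ and $X^\top Y$. Suppose that the site has $n$ independent subjects with continuous covariates, whose interval labels are independent and uniform, and that $\min(K,L)/\log(KL)\to\infty$. We prove a sharp transition at $n=KL^2/2$. Below it, $X^\top X$ determines every covariate record with probability tending to one. Above it, only a vanishing fraction of the entries is determined. The responses are also determined up to a second threshold, $n\sim KL$. For splines of degree at least two, we give a finite-sample disclosure condition that allows arbitrary dependence. For independent covariates with known marginals and $K\ge L\to\infty$, approximate reconstruction from rounded summaries is possible up to $n$ of order $KL^2/\log L$. The results are information-theoretic and do not provide an efficient reconstruction algorithm.

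## 1. Introduction

Regression studies are often spread over institutions that may exchange summary statistics but not individual records. For least squares and its penalized versions, a common solution is to add up the sites' cross-product matrices (Karr et al., 2005). Recent examples are the one-round ridge regression of Alsulaimawi (2026) and the spline merging method of Mysore (2026). The latter notes that leakage through the shared statistics is not analyzed.

In the Bayesian literature, Pal and Ghosal (2024), henceforth PG, obtained a posterior for grouped regression by passing conjugate normal draws through a group LASSO, group SCAD or adaptive group LASSO map. Their principal application is the additive model with B-spline expansions. In their Introduction and Supplement A, they observe that the method needs only $(X^\top X,X^\top Y,Y^\top Y)$, and argue that it therefore spares sites from sharing raw data. For an unrestricted linear design, the summaries indeed fail to identify the records, because any orthogonal transformation of the rows leaves them unchanged. The rows of a spline design, however, lie on a $K$-dimensional surface, and such a transformation usually moves them off it.

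Reconstruction from aggregates was studied by Dinur and Nissim (2003) and Kasiviswanathan et al. (2010), whose attacks solve linear equations for an unknown attribute. Huth et al. (2023) used covariances with known vectors created on the data owner's side. Quan and Montana (2026) recovered the cross-product matrix of a ridge regression by adding known data. Closest to our question, Kueng and Tropp (2021) recovered all the factors of a $p\times p$ Gram matrix when they are binary, under a condition that allows about $\sqrt{2p}$ of them.

For continuous factors, identifiability nearly up to the parameter count is known for many secant varieties (Blomenhofer and Casarotti, 2023; Massarenti and Mella, 2024). That route requires an irreducible variety preserved by a group that acts irreducibly. A spline design has $L^K$ polynomial pieces, and the answer depends on which pieces are occupied. We are not aware of a published threshold for its cross-product matrix, whose entries are sums over subjects.

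We show that, under a balanced design with $K$ and $L$ both large, a site needs about $KL^2/2$ subjects before any exact one-round implementation of the projection-posterior stops revealing all its covariates. The protocol of PG attains this bound. The design has $p\sim KL$ columns, so the threshold is about $pL/2$. Disclosure thus continues long after $X^\top X$ has become nonsingular and its range has ceased to carry information. The main step is to prove that a sparse random Jacobian with dependent entries has exactly full rank, asymptotically up to the counting bound. An algebraic argument then turns local uniqueness into global uniqueness.

Section 2 describes the setting, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplement.

## 2. Methodology

### 2.1 Model and Notation

A site holds records $(x_i,Y_i)\in[0,1]^K\times\mathbb R$, $i=1,\dots,n$, to be fitted by an additive model. We write $x=(x_{ik})$ and $[L]=\{1,\dots,L\}$. The spline degree $r\ge1$ is fixed throughout.

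For covariate $k$, public knots chosen in advance divide $[0,1]$ into intervals $I_{k1},\dots,I_{kL}$. Let $\mathcal S_k$ be the space of $C^{r-1}$ piecewise polynomials of degree at most $r$ on these intervals. It is spanned by $L+r$ B-splines, which are nonnegative and sum to one.

The feature vector $\Phi(x_i)$ consists of the constant $1$ and, for each $k$, all B-splines but the first, evaluated at $x_{ik}$. Its length is
$$p=K(L+r-1)+1 .$$
The design $X=X(x)$ has rows $\Phi(x_i)^\top$, and $G=G(x)=X^\top X$. Keeping all the B-splines and omitting the intercept gives equivalent summaries.

The *label* $c_{ik}\in[L]$ is the index of the interval containing $x_{ik}$, and $A_{kc}=\{i:c_{ik}=c\}$. A *cell* is the set of arrays $x$ with given labels. Norms are Euclidean for vectors and spectral for matrices. We put $\ell=\log(KL)$, and "with high probability" means with probability tending to one.

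### 2.2 The Projection-posterior and Its Distributed Computation

Given a noise level $\sigma$ and a prior precision $a>0$, PG draw
$$\beta\sim\mathcal N_p\big((G+aI)^{-1}X^\top Y,\ \sigma^2(G+aI)^{-1}\big)$$
and report
$$\beta^*\in\arg\min_u\big\{n^{-1}\|X\beta-Xu\|^2+\mathcal P(u)\big\},\qquad \mathcal P(u)=\sum_{k=1}^K\pi_k(\|u_k\|).$$
Here $u_k$ is the block belonging to covariate $k$. The law of $\beta^*$ is the *projection-posterior*. With several sites, these formulas are applied to the pooled data. Site sizes are public.

An *exact one-round implementation* lets each site send one message, computed from its own data. From the messages, a coordinator must be able to determine the pooled projection-posterior, whatever data the sites hold. Sending $(G,X^\top Y,Y^\top Y)$ is one such implementation.

### 2.3 Disclosure

We compare a data set with all the data sets that have the same three summaries.

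- The *covariates are disclosed* if all of them have the same rows $x_i$, up to order.
- The *records are disclosed* if all of them have the same rows $(x_i,Y_i)$, up to order.
- An *entry $x_{ik}$ is disclosed* if its value occurs in column $k$ of all of them.

If $G(y)=G(x)$, then $X(y)=OX(x)$ for an orthogonal $O$, and $(y,OY)$ has the same summaries as $(x,Y)$. Disclosure of covariates and entries therefore depends on $G$ alone. Whenever we prove that records are disclosed, we use only $G$ and $X^\top Y$.

## 3. Main Results

### 3.1 Main Assumptions

**Assumption 3.1 (Penalty condition).** The constants $a,\sigma$ and the penalty are given. Each $\pi_k$ is nonnegative, Lipschitz and differentiable on $(0,\infty)$, and $\pi_k'(t)$ converges as $t\to\infty$.

This covers the group LASSO, SCAD and MCP, and the adaptive group LASSO with given finite weights.

**Assumption 3.2 (Continuous design).** The array $x$ has a Lebesgue density on $[0,1]^{n\times K}$.

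**Assumption 3.3 (Balanced design).** The rows $x_i$ are i.i.d. with a Lebesgue density, and the labels $c_{i1},\dots,c_{iK}$ are independent and uniform on $[L]$.

Independent continuous covariates with knots at their population quantiles satisfy Assumption 3.3. Assumption 3.2 allows any dependence among covariates or subjects.

**Assumption 3.4 (Growth condition).** $\min(K,L)/\log(KL)\to\infty$.

### 3.2 What Every Implementation Reveals

One might hope that a better message would reveal less than the summaries. The first result rules this out. Its use of known additional data parallels the ridge attack of Quan and Montana (2026).

**Theorem 1 (The posterior determines the summaries).** *Let Assumption 3.1 hold. Among data sets of a given size with nonsingular $G$, the projection-posterior determines $G$ and $X^\top Y$. In any exact one-round implementation, a site's message determines that site's $G$ and $X^\top Y$, whether or not its $G$ is singular.*

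### 3.3 Disclosure under Arbitrary Dependence

**Theorem 2 (Finite-sample disclosure).** *Let $r\ge2$ and $K\ge2$, and let Assumption 3.2 hold. Put $D_{\max}=\max_{k,c}|A_{kc}|$. The records are disclosed almost surely on the event*
$$n\le (K-1)\Big(\frac n{D_{\max}}+r-2\Big).\tag{3.1}$$

If the intervals are evenly occupied, (3.1) reads $n\le(K-1)(L+r-2)$. For large $K$ and $L$, this is nearly the whole range $n<p$.

As an illustration, the ADNI analysis in PG has $n=458$, $K=70$ and eight cubic spline columns per covariate. If those columns exclude the constant, then $L=6$. At these dimensions (3.1) holds when $D_{\max}\le81$, and an even split gives $77$. With $K=70$ and $r=3$, it also holds at every site with at most $138$ subjects, whatever the occupancy.

### 3.4 The Sharp Threshold

The matrix $G$ supplies about $K^2L^2/2$ equations for $nK$ unknowns. Our main result shows that this count gives the threshold for global uniqueness.

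**Theorem 3 (Sharp disclosure threshold).** *Let Assumptions 3.3 and 3.4 hold, and fix $\varepsilon\in(0,1)$.*

1. *If $n\le(1-\varepsilon)KL^2/2$, the covariates are disclosed with high probability.*
2. *If $n\ge(1+\varepsilon)KL^2/2$, the proportion of the $nK$ entries that are disclosed tends to zero in probability.*
3. *If $n\le(1-\varepsilon)KL$, the records are disclosed with high probability. If $n>p$ and $Y$ has a density given $x$, they are almost surely not disclosed.*

Theorem 1 and part 1 give the lower bound for all exact one-round implementations. Part 2 shows that the constant $1/2$ cannot be increased.

PG take $L\asymp n^{1/(2\alpha+1)}$ for smoothness $\alpha$, with $n$ the pooled sample size. Suppose that $\alpha>1/2$ and that $K$ grows polynomially in $n$. Part 1 then applies to the entire pooled sample once $K$ exceeds a constant multiple of $n^{(2\alpha-1)/(2\alpha+1)}$. In this range, even a coordinator who sees only the sum of the sites' matrices can determine all the covariates.

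### 3.5 Rounded Summaries and Finitely Many Draws

Theorems 2 and 3 concern exact real numbers. At the cost of a logarithmic factor in $n$, approximate reconstruction needs only a fixed number of decimal places.

**Theorem 4 (Reconstruction after rounding).** *Let Assumption 3.3 hold, with independent covariates whose marginal laws are known, and let $K\ge L\to\infty$. For each $\eta\in(0,1)$ there are constants $c_0,q>0$, depending only on $\eta$ and $r$, such that the following holds with high probability when $n\le c_0KL^2/\log L$.*

*From any matrix whose entries are within $c_0$ of those of $G$, one can compute $n$ lists of $K$ windows. Each window consists of at most $3q$ consecutive knot intervals. After reordering the lists, for every $i$, the $k$th window of list $i$ contains $x_{ik}$ for at least $(1-\eta)K$ values of $k$.*

The proof searches exhaustively for near-maximizers of a quadratic form in $G$. The idea comes from associative memories, in which such a form stores the patterns that built it (Hopfield, 1982; Kanter, 1988; Newman, 1988).

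**Corollary 1 (Reconstruction from draws).** *Let Assumption 3.1 hold with $a\le1$, together with the hypotheses of Theorem 4. A second site can contribute $p$ artificial records, independent of the first site's data, such that $O((n+p)^2\log p)$ independent draws from the pooled projection-posterior suffice for the conclusion of Theorem 4.*

The corollary uses only the output of the sampler. It therefore applies however many rounds are used and however the intermediate messages are protected.

## 4. Discussion

The spline expansion that turns an additive model into a grouped regression also removes the rotational ambiguity on which non-disclosure depends. Under Assumptions 3.3 and 3.4, the summaries determine the full records up to $n\sim p$, and the covariates up to $n\sim pL/2$. No redesign of an exact one-round implementation avoids this.

The results have four limitations. Part 2 of Theorem 3 says that exact values are not identified, which is much weaker than a privacy guarantee. We give no polynomial-time reconstruction. Theorem 1 and Corollary 1 treat the noise level and the tuning constants as given. Finally, we have not determined the sharp threshold for bounded $L$ or for dependent labels, where Theorem 2 gives only a sufficient condition.

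## Supplementary Materials

### Proof of the Theorems

Scalar concentration and moment inequalities are used in their standard forms (Boucheron et al., 2013). Constants $C,c>0$ may change from line to line.

For Theorems 2 and 3 we may change the basis of $\mathcal S_k$. We use $1,t,\dots,t^{r-1},h_{k1},\dots,h_{kL}$, where $h_{kc}$ is an $r$-fold integral of $r!\,1_{I_{kc}}$. On $I_{kc'}$, the function $h_{kc}$ equals a polynomial
$$h_{kc}^{[c']}(t)=1\{c=c'\}\,t^r+\text{terms of lower degree}.\tag{S.1}$$

On a cell, $\Phi(x_i)$ and $G(x)$ are polynomial, and we extend them to complex arguments. Replace $x$ by $sx$, divide the coordinate $t^j$ by $s^j$ and each coordinate $h_{kc}$ by $s^r$, and let $s\to\infty$. Then $\Phi(x_i)$ converges coefficientwise to
$$\Psi(x_i)=\Big(1,\ (x_{ik}^j)_{k,\,1\le j<r},\ (x_{ik}^r1\{c_{ik}=c\})_{k,c}\Big).$$
Consider a matrix whose columns are feature vectors or their derivatives, or else outer products of feature vectors or their derivatives. If a minor of its version built from $\Psi$ is nonzero at one complex point, the same minor built from $\Phi$ is a nonzero polynomial. It is then nonzero almost everywhere on the cell. We call this *passing to leading terms*. It is a standard degeneration; compare Draisma (2008).

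We need three lemmas, proved in the next subsection.

**Lemma 1.** *Fix a cell in a model with $K'$ covariates. The following hold for almost every $x$ in it.*

*(a) If $I\subset[n]$ and $|I\cap A_{kc}|\le K'$ for all $k,c$, then the vectors $\Phi(x_i)$, $i\in I$, are linearly independent.*

*(b) If $r\ge2$, all $|A_{kc}|\le D$, and $n\le K'(n/D+r-2)$, then for each $i$ the $n+K'$ vectors $\Phi(x_1),\dots,\Phi(x_n),\partial_1\Phi(x_i),\dots,\partial_{K'}\Phi(x_i)$ are linearly independent.*

**Lemma 2.** *For almost every $x$ at which the differential $dG$ is injective, the fibre $\{y:G(y)=G(x)\}$ is finite.*

**Lemma 3.** *Let Assumptions 3.3 and 3.4 hold, and let $n\le(1-\varepsilon)(K-1)L^2/2$ with $\varepsilon>0$ fixed. With high probability the labels are such that, for almost every $x$ in their cell, $dG$ is injective and the $n$ matrices $\Phi(x_i)\Phi(x_i)^\top$ are linearly independent.*

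The set of arrays whose covariates are not disclosed is semialgebraic, hence measurable. This justifies the uses of Fubini's theorem below.

**Proof of Theorem 1.** Let $\Lambda$ be a Lipschitz constant of $\mathcal P$. Comparing the objective at $\beta^*$ and at $\beta$ gives
$$\|\beta^*-\beta\|\le R_0:=n\Lambda/\lambda_{\min}(G).\tag{S.2}$$
Hence, for every $\xi\in\mathbb R^p$,
$$\lim_{t\to\infty}t^{-2}\log \mathbb E\, e^{t\xi^\top\beta^*}=\tfrac12\sigma^2\xi^\top(G+aI)^{-1}\xi .$$
So the law of $\beta^*$ determines $G$.

If no group of $\beta^*$ is zero, stationarity gives
$$\beta=\Gamma(\beta^*):=\beta^*+\tfrac n2G^{-1}\nabla\mathcal P(\beta^*).\tag{S.3}$$
Let $E$ be a Borel subset of $\{b:\min_k\|b_k\|>R_0\}$. By (S.2) and (S.3), $\beta\in E$ exactly when $\beta^*$ has no zero group and $\Gamma(\beta^*)\in E$. The law of $\beta^*$ thus determines the normal density of $\beta$ on an open set. This determines its mean, and hence $X^\top Y$.

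For the second assertion, the coordinates of $\Phi$ are linearly independent functions, so some $p$ points have a nonsingular design. The coordinator simulates a second site holding these points. The pooled matrix is nonsingular, so the coordinator can find the pooled summaries and subtract the simulated ones. ∎

**Proof of Theorem 2.** Fix a cell satisfying (3.1). Write $x=(x^\circ,u)$, where $u\in[0,1]^n$ is the last column, and let $X^\circ=X(x^\circ)$ be the design for the other $K-1$ covariates. Take $x^\circ$ outside the null sets of Lemma 1(b) and Lemma 2. Then $X^\circ$ has rank $n$.

Let $(t_{ik})$ lie in the kernel of $dG$ at $x^\circ$, and let $T$ have rows $\sum_kt_{ik}\partial_k\Phi(x_i^\circ)^\top$. Then $T^\top X^\circ+X^{\circ\top}T=0$. If $X^\circ b=0$, then $X^{\circ\top}Tb=0$, so $Tb=0$. The rows of $T$ therefore lie in the row space of $X^\circ$, and Lemma 1(b) forces every $t_{ik}$ to vanish. By Lemma 2, the fibre of $x^\circ$ is finite.

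For each $y^\circ$ in this fibre, fix an orthogonal $O$ with $X(y^\circ)=OX^\circ$. Suppose that $G(y^\circ,w)=G(x^\circ,u)$. For $g\in\mathcal S_K$, applied coordinatewise,
$$X^{\circ\top}g(u)=X^{\circ\top}O^\top g(w),$$
so $g(w)=Og(u)$. Taking $g(t)=t$ and $g(t)=t^2$ gives $w=Ou$ and
$$\Big(\sum_iO_{ji}u_i\Big)^2=\sum_iO_{ji}u_i^2,\qquad j\in[n].$$
These are polynomial identities in $u$ only if $O_{ji}O_{ji'}=0$ for $i\ne i'$ and $O_{ji}^2=O_{ji}$, that is, only if $O$ is a permutation matrix. Each of the finitely many other choices of $O$ is excluded for almost every $u$. So the covariates are disclosed almost everywhere on the cell. Since $X$ has rank $n$, the vector $X^\top Y$ then determines $Y$. ∎

**Proof of Theorem 3(1).** Call the last $K_1=\lceil5\ell\rceil$ covariates *new* and the other $K_0=K-K_1\sim K$ *old*. A superscript $\circ$ denotes the old part of an array.

*Step 1: properties of the labels.* With high probability the labels are such that the following hold almost everywhere on their cell.

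(i) The fibre of $x^\circ$ is finite, and the matrices $\Phi(x_i^\circ)\Phi(x_i^\circ)^\top$ are linearly independent.

(ii) For all new $m,m'$ and all labels $c,c'$, the vectors $\Phi(x_i^\circ)$, $i\in A_{mc}\cup A_{m'c'}$, are linearly independent.

(iii) No two subjects have the same labels in all the new covariates.

Property (i) follows from Lemma 3, applied with $K_0$ and $\varepsilon/2$, and Lemma 2. For (ii), let $k$ be old. The size of $(A_{mc}\cup A_{m'c'})\cap A_{kc''}$ is binomial with mean at most $2n/L^2\le(1-\varepsilon)K$. It exceeds $K_0$ with probability at most $e^{-c_\varepsilon K}$. A union bound over at most $(KL)^3$ choices and Lemma 1(a) give (ii). Property (iii) fails with probability at most $n^2L^{-K_1}\le(KL)^4e^{-5\ell}\to0$.

Fix such labels, and an $x^\circ$ satisfying (i) and (ii).

*Step 2: one new covariate.* Take $y^\circ$ in the fibre of $x^\circ$, a new covariate $m$, and a label vector $c'\in[L]^n$. Define polynomial maps $F,F'$ on $\mathbb C^n$, with components indexed by $c\in[L]$, by
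$$F_c(u)=\sum_ih_{mc}^{[c_{im}]}(u_i)\Phi(x_i^\circ),\qquad F'_c(w)=\sum_jh_{mc}^{[c'_j]}(w_j)\Phi(y_j^\circ).$$
Call $(y^\circ,m,c')$ *admissible* if $F(\mathbb C^n)$ lies in the Zariski closure of $F'(\mathbb C^n)$. For an inadmissible triple, the real $u$ with $F(u)\in F'(\mathbb C^n)$ lie in a proper algebraic subset, which is null.

There are finitely many triples. Also, $G(y)=G(x)$ implies $F(x_{\cdot m})=F'(y_{\cdot m})$ when $c'$ is the label vector of $y_{\cdot m}$. Hence, for almost every value of the new columns of $x$, every $y$ with $G(y)=G(x)$ gives an admissible triple for every new $m$.

Consider an admissible triple. By (S.1),
$$F_c(u)=\sum_{i\in A_{mc}}u_i^r\Phi(x_i^\circ)+O(1+\|u\|^{r-1}).$$
By (ii), $\|F(u)\|$ is at least a positive multiple of $\|u\|^r$ for large $\|u\|$. Thus $F$ is proper. Its fibres are compact affine varieties, hence finite. Its image is closed and constructible, hence an irreducible variety of dimension $n$.

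The closure of $F'(\mathbb C^n)$ is irreducible, has dimension at most $n$, and contains this image. The two sets are therefore equal, and $F'(\mathbb C^n)\subset F(\mathbb C^n)$.

For a coordinate vector $e_j$ and $s>0$, write $F'(se_j)=F(u_s)$. The growth bound gives $\|u_s\|=O(s)$ as $s\to\infty$. Divide component $c'_j$ by $s^r$, and pass to a subsequence along which $u_s/s$ converges. We obtain
$$\Phi(y_j^\circ)\in\operatorname{span}\{\Phi(x_i^\circ):i\in A_{m,c'_j}\}.\tag{S.4}$$

*Step 3: conclusion.* Let $G(y)=G(x)$ and fix $j$. By (ii), the expansions (S.4) for any two new covariates coincide. Their common support consists of subjects whose new labels all agree, so by (iii) it contains at most one subject $i$.

The constant coordinate gives $\Phi(y_j^\circ)=\Phi(x_i^\circ)$. Since $t\mapsto t$ is a spline, $y_j^\circ=x_i^\circ$. Thus every row of $y^\circ$ is a row of $x^\circ$. The linear independence in (i) shows that each row of $x^\circ$ occurs exactly once.

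Repeat the argument with a disjoint set of $K_1$ new covariates. The two sets of old covariates cover $[K]$ and share a column. The entries of that column are almost surely distinct, so the two row permutations agree. ∎

**Proof of Theorem 3(2).** The entries of $\Phi\Phi^\top$ span a space of functions of dimension at most
$$N'=\binom K2(L+r-1)^2+(2r+1)KL\sim K^2L^2/2 .$$
Let $H(n)$ be the expected rank of $dG$ for $n$ subjects, so that $H(n)\le N'$. The increment $H(n)-H(n-1)$ is the expected rank of one subject's $K$ columns modulo the span of the other subjects' columns. It is nonincreasing in $n$, because the subjects are i.i.d.

Fix $\delta\in(0,1)$ and let $n_0=\lfloor(1-\delta)(K-1)L^2/2\rfloor$. Lemma 3 gives $H(n_0)\ge(1-o(1))n_0K$. Therefore
$$H(n)-H(n-1)\le\frac{N'-H(n_0)}{n-n_0}\le\frac{\delta+o(1)}{\varepsilon}\,K .$$
As $\delta$ is arbitrary, the increment is $o(K)$.

Almost surely, $x$ is interior to a cell, the entries of each column are distinct, and the rank of $dG$ is constant near $x$. Suppose that column $(i,k)$ of $dG$ is a combination of the others. Then some kernel vector has a nonzero $(i,k)$ coordinate. The constant rank theorem gives a curve through $x$ with this velocity on which $G$ is constant. At nearby points of the curve, the value $x_{ik}$ is absent from column $k$, so the entry is not disclosed.

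The columns belonging to a subject's disclosed entries are thus independent modulo all the other columns. Their expected number is at most $H(n)-H(n-1)=o(K)$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3(3).** If $n\le(1-\varepsilon)KL$, part 1 applies for large $L$. A binomial tail bound gives $\max_{k,c}|A_{kc}|\le K$ with high probability. By Lemma 1(a), $X$ then has rank $n$, so $X^\top Y$ determines $Y$.

If $n>p$, reverse the sign of the component of $Y$ orthogonal to the columns of $X$. The summaries are unchanged. Almost surely this component is nonzero and the rows $x_i$ are distinct, so the new records are not a permutation of the old ones. ∎

**Proof of Theorem 4.** Put $\delta=\eta/1000$ and $q=\lceil2r/\delta\rceil$. For each covariate, split the retained B-splines into consecutive runs of lengths between $q$ and $2q$, and sum each run.

Each sum takes values in $[0,1]$ and is supported on a window of at most $3q$ intervals. On a given interval, one of the sums is identically one unless that interval is the first, or its $r+1$ active B-splines belong to different runs. For large $L$, at most $2rL/q\le\delta L$ intervals are exceptional.

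A *word* $g=(g_1,\dots,g_K)$ chooses one such sum for each covariate. There are at most $L^K$ words. Put
$$U_i=\sum_kg_k(x_{ik}),\qquad S_i=U_i-\mathbb EU_i,\qquad \mathcal E(g)=\sum_iS_i^2-n\,\mathbb ES_1^2 .$$
The mean and variance of $U_i$ are at most $\nu=3qK/L$, and $1\le\nu=o(K)$. We have $S_i=\xi^\top\Phi(x_i)$ for a known $\xi$ with $\|\xi\|_1\le3qK$. If $c_0\le\delta/(9q^2)$, the perturbed matrix therefore gives every $\mathcal E(g)$ to within $\delta K^2$.

*Step 1: small terms.* Let $\theta=\log L/(16\delta K)$. For $0\le s\le\delta K$ and large $L$, Bennett's inequality and concavity of the logarithm give
$$\Pr(|S_i|\ge s)\le2\exp\{-\tfrac s2\log(1+s/\nu)\}\le2e^{-4\theta s^2}.$$
Let $T_i=S_i^21\{S_i\le\delta K\}$. Since $S_i\ge-\nu\ge-\delta K$, this tail bound gives $\mathbb Ee^{2\theta T_i}\le3$. Rosenthal's inequality gives $\mathbb ES_i^8\le C\nu^4$. By Cauchy–Schwarz,
$$\log\mathbb Ee^{\pm\theta(T_i-\mathbb ET_i)}\le\theta^2\,\mathbb E\big(T_i^2e^{\theta T_i}\big)\le C\theta^2\nu^2 .$$
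Hence, when $c_0$ is small enough,
$$\Pr\Big(\Big|\sum_i(T_i-\mathbb ET_i)\Big|>48\delta K^2\Big)\le2e^{-3K\log L+Cn\theta^2\nu^2}\le2L^{-2K}.$$
Also $n\,\mathbb E(S_1^2-T_1)\le2nK^2L^{-\delta K/4}=o(K^2)$. With high probability, all words therefore satisfy
$$\Big|\mathcal E(g)-\sum_{i:S_i>\delta K}S_i^2\Big|\le49\delta K^2.\tag{S.5}$$

*Step 2: large terms.* Since $n\le K^3$, Hoeffding's inequality and a union bound give two further properties with high probability. Every pair of subjects has $|c_{ik}-c_{i'k}|\le6q$ for only $o(K)$ covariates, uniformly over pairs. Every subject $i$ has a word with $U_i\ge(1-2\delta)K$.

The first property and the inequality $m\le1+\binom m2$ give $\sum_{i\in I}U_i\le K+|I|^2o(K)$ for every word and every set $I$ of subjects. So at most $2/\delta$ subjects have $S_i>\delta K$, and their $S_i$ sum to at most $(1+o(1))K$. By (S.5), every word satisfies
$$\mathcal E(g)\le K\max_iU_i+50\delta K^2 .$$
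A word supplied by the second property has $S_i\ge(1-3\delta)K$, and hence $\mathcal E(g)\ge(1-55\delta)K^2$.

*Step 3: reconstruction.* Keep the words whose computed value of $\mathcal E$ is at least $(1-56\delta)K^2$. Say that a word belongs to subject $i$ if $U_i\ge(1-107\delta)K$. By Step 2, every kept word belongs to exactly one subject, and every subject has a kept word.

Two kept words of the same subject have overlapping windows in at least $(1-214\delta)K>K/2$ coordinates. For different subjects, the number is at most $214\delta K+o(K)<K/2$. This test sorts the kept words into exactly $n$ classes. Output the windows of one word from each class. ∎

**Proof of Corollary 1.** The second site chooses $p$ points with nonsingular design $X_2$, and responses $t\zeta$ with $\zeta$ standard normal. Let $A=G+X_2^\top X_2+aI$. The conjugate draws can be written as
$$\beta^{(m)}=tb+b_0+\sigma A^{-1/2}\zeta_m,\qquad m=1,\dots,M,$$
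where the $\zeta_m$ are independent standard normal vectors, $b_0$ is free of $t$, and $b=A^{-1}X_2^\top\zeta$. Almost surely $b$ has no zero group.

Apply (S.2) and (S.3) to the pooled data. As $t\to\infty$, we have $\beta^{*(m)}/t\to b$, so $\beta^{(m)}-\beta^{*(m)}$ converges to a vector that does not depend on $m$. The centered sum-of-squares matrix $W_t$ of the projected draws therefore converges almost surely to that of the conjugate draws. Given the data, this limit $W$ is Wishart with $M-1$ degrees of freedom and scale $\sigma^2A^{-1}$.

For fixed $\xi\ne0$, the ratio $\xi^\top A\xi/(\sigma^2\xi^\top W^{-1}\xi)$ has the $\chi^2_{M-p}$ law (Muirhead, 1982, Section 3.2). Apply a chi-squared tail bound to all nonzero vectors $\xi=e_j\pm e_{j'}$. The entries of $A$ are at most $n+p+1$. Hence, for $M\ge C(n+p)^2\log p$, the matrix $(M-p)\sigma^2W^{-1}$ is entrywise within $c_0/2$ of $A$ with high probability.

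Choose $t$ so large that replacing $W$ by $W_t$ costs at most another $c_0/2$ with high probability. Subtract $X_2^\top X_2+aI$ and apply Theorem 4. ∎

### Proofs of the Lemmas

**Proof of Lemma 1.** Pass to leading terms. The nonzero coordinates of $\Psi(x_i)$ are distinct monomials in the variables of subject $i$. Different terms in the expansion of a minor therefore cannot cancel. So a family of vectors $\Psi(x_i)$ is generically independent whenever its subjects can be matched to distinct coordinates on which they are nonzero.

Join subject $i$ to the $K'$ pairs $(k,c_{ik})$. By König's edge-colouring theorem, a bipartite graph with $m$ edges and maximum degree $d$ has a matching with at least $m/d$ edges. In (a), this matches all of $I$.

In (b), it matches at least $\min(n,nK'/D)$ subjects. The remaining subjects number at most $(r-2)K'$, and can be matched to the coordinates $x_k^j$ with $2\le j<r$.

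Now fix $i$ and evaluate at $x_i=0$. The vectors $\Psi(0)$ and $\partial_k\Psi(0)$ are the unit vectors of the constant and linear coordinates. The matching of the other subjects uses none of these coordinates. The resulting minor is block triangular and is a nonzero polynomial in the other subjects' variables. ∎

**Proof of Lemma 2.** The map $G$ is semialgebraic on a cube of dimension $m=nK$. Let $E$ be the set of values with an infinite fibre. This set is semialgebraic, and each fibre over it has dimension at least one. The fibre dimension formula (van den Dries, 1998, Chapter 4) gives $\dim E+1\le\dim G^{-1}(E)\le m$.

Each interior point of a cell at which $dG$ is injective has a ball around it on which $G$ is injective. Semialgebraic injections preserve dimension, so the part of that ball mapped into $E$ has dimension less than $m$ and is null. Countably many such balls suffice. ∎

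For Lemma 3 we first describe the leading-term Jacobian. Let $V=[K]\times[L]$. An *edge* is an unordered pair $uv$ of elements of $V$ from different covariates. There are $N=L^2K(K-1)/2$ edges, with unit vectors $e_{uv}\in\mathbb R^N$. We put $e_{uv}=0$ when $u$ and $v$ belong to the same covariate.

A subject's labels define the set $\mathcal C=\{(k,c_k):k\in[K]\}$. For $z\in\mathbb R^{\mathcal C}$, the Jacobian of $z\mapsto\sum_{uv\subset\mathcal C}z_uz_ve_{uv}$ is the $N\times K$ matrix $J=J(\mathcal C,z)$ whose column $u$ is $\sum_{w\in\mathcal C}z_we_{uw}$. It is linear in $z$, and direct calculation gives
$$\|J\|\le\sqrt2\,\|z\|,\qquad J^\top J=(K-2)I+zz^\top\ \text{ for }z\in\{\pm1\}^{\mathcal C}.\tag{S.6}$$

For a symmetric $N\times N$ matrix $P$, define
$$P^w=(e_{uw}^\top Pe_{vw})_{u,v\in V},\qquad R(P)=\frac1{KL}\sum_{w\in V}P^w,\qquad\mathcal L(P)=\operatorname{diag}(P)\oplus R(P).$$
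The linear map $\mathcal L$ preserves the semidefinite order, and $\mathcal L(I)\preceq I$.

We use the matrix Freedman inequality (Tropp, 2011). Let $(\mathcal M_j)$ be a martingale of symmetric $d\times d$ matrices that starts at zero. If its increments have norm at most $b$ and its predictable quadratic variation has norm at most $s$, then
$$\Pr\big(\max_j\|\mathcal M_j\|\ge t\big)\le2d\exp\{-t^2/(2s+2bt/3)\}.\tag{S.7}$$

The next lemma shows that $\mathcal L(P)$ controls how a projection $P$ acts on the columns of a fresh subject.

**Lemma 4.** *Under Assumption 3.4, there is $\gamma=\gamma(K,L)\to0$ with the following property. Let $P$ be a fixed orthogonal projection and let $\rho\in[0,1]$. If the labels and the signs $z$ are independent and uniform, then with probability at least $1-(KL)^{-3}$,*
$$\|J^\top(P-\rho I)J\|\le K\{4\|\mathcal L(P-\rho I)\|+\gamma\}.$$

**Proof.** Put $\delta=\|\mathcal L(P-\rho I)\|$ and $Q=P-\operatorname{diag}(P)$. Then $\|Q\|\le1$, $\|\operatorname{diag}(P)-\rho I\|\le\delta$ and $\|R(Q)\|\le2\delta$. By (S.6), the diagonal part of $P-\rho I$ contributes at most $2K\delta$.

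Write $J^\top QJ=S+\Xi(z)$. Here $S$ is the $\mathcal C\times\mathcal C$ submatrix of $\sum_{w\in\mathcal C}Q^w$, and
$$\Xi(z)_{uv}=\sum_{w\ne w'\in\mathcal C}z_wz_{w'}\,e_{uw}^\top Qe_{vw'} .$$
Each of the three concentration bounds below fails with probability at most $(KL)^{-4}$ when $C$ is large enough.

First, $\sum_{w\in\mathcal C}Q^w$ has $K$ independent terms of norm at most one, and its mean is $KR(Q)$. By (S.7),
$$\|S\|\le2K\delta+C\sqrt{K\ell}.$$

Second, let $\Omega=\sum_{e,e'\subset\mathcal C}Q_{ee'}^2$. Two distinct edges involve at least three vertices, so $\mathbb E\Omega\le N/L^3\le K^2/L$. Each row of $Q$ has norm at most one, so changing one label changes $\Omega$ by at most $2K$. The bounded differences inequality gives
$$\Omega\le K^2/L+CK^{3/2}\ell^{1/2}.$$

Third, condition on $\mathcal C$. Orthogonality of the products $z_wz_{w'}$ gives $\mathbb E_z\|\Xi(z)\|_F^2\le8\Omega$. So at least half of all sign vectors $z'$ have $\|\Xi(z')\|\le4\sqrt\Omega$. By concentration on the discrete cube, $z$ is within Hamming distance $C\sqrt{K\ell}$ of such a $z'$. Then $\|z-z'\|\le C(K\ell)^{1/4}$. By (S.6), replacing $z'$ by $z$ changes $J^\top QJ$ by at most $CK(\ell/K)^{1/4}$ in norm.

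Adding these bounds proves the lemma with $\gamma=C\{L^{-1/2}+(\ell/K)^{1/4}\}$. ∎

**Proof of Lemma 3.** Give the subjects independent uniform signs $z_i$, and put $J_i=J(\mathcal C_i,z_i)$. It suffices to show that $[J_1,\dots,J_n]$ has rank $nK$ with high probability.

To see this, choose complex $x_{ik}$ whose $r$th powers are these signs, and consider the entries $\sum_ih_{kc}(x_{ik})h_{k'c'}(x_{ik'})$ of $G$ with $k\ne k'$. Their leading-term Jacobian is $[J_1,\dots,J_n]$ with its columns multiplied by the nonzero numbers $rx_{ik}^{r-1}$. The leading terms of the corresponding entries of $\Phi(x_i)\Phi(x_i)^\top$ form the vector $J_iz_i/2$. Full column rank gives both assertions of the lemma by passing to leading terms.

We add the subjects one at a time and track the orthogonal complement of their columns, in the spirit of the differential equation method (Wormald, 1995). Let $P_j$ be the projection onto the orthogonal complement of the columns of $J_1,\dots,J_j$, with $P_0=I$. Let $\mathcal F_j$ be generated by the first $j$ subjects and their signs. Put
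$$\kappa=K/N,\qquad\rho_j=1-j\kappa\ge\varepsilon,\qquad Z_j=P_j/\rho_j .$$

*Step 1: the mean effect of one subject.* Let $\Pi_j$ be the projection onto the range of $J_j$. For $\tau\in\{\pm1\}^V$, the map $e_{uv}\mapsto\tau_u\tau_ve_{uv}$ sends the range of $J(\mathcal C,z)$ to that of $J(\mathcal C,\tau z)$. It preserves the law of $\Pi_j$, so $\mathbb E\Pi_j$ is diagonal.

Permutations of covariates, and of labels within each covariate, also preserve this law and act transitively on edges. Since $\operatorname{tr}\Pi_j=K$, we get $\mathbb E\Pi_j=\kappa I$. Consequently,
$$D_j:=P_j\Pi_{j+1}P_j/\rho_j\quad\text{satisfies}\quad\mathbb E(D_j\mid\mathcal F_j)=\kappa Z_j .$$

*Step 2: fluctuations.* We claim that, after enlarging $\gamma$ while keeping $\gamma\to0$, with high probability
$$\max_{m\le n}\Big\|\sum_{j<m}\mathcal L(D_j-\kappa Z_j)\Big\|\le\gamma.\tag{S.8}$$

For the block $R$, note that $R(D_j)\succeq0$ has trace $2\operatorname{tr}(D_j)/(KL)\le2/(\varepsilon L)$. Hence
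$$\mathbb E\{R(D_j)^2\mid\mathcal F_j\}\preceq\frac{2\kappa}{\varepsilon^2L}\,I .$$
Since $n\kappa\le1$, (S.7) bounds the probability of a deviation $t\le1$ by $2KL\,e^{-c_\varepsilon Lt^2}$.

For the diagonal block, fix an edge $e$ and let $b$ be column $e$ of $P_j$, so that $\|b\|\le1$. By (S.6),
$$0\le(D_j)_{ee}\le\frac{\|J_{j+1}^\top b\|^2}{\varepsilon(K-2)} .$$
Put $\omega=\sum_{e'\subset\mathcal C_{j+1}}b_{e'}^2$. Then $\omega\le1$ and $\mathbb E(\omega\mid\mathcal F_j)\le L^{-2}$. Given the labels, $J_{j+1}^\top b$ is a Rademacher sum of vectors whose squared norms total $2\omega$. For integers $d\ge1$, the Khintchine and Minkowski inequalities give
$$\mathbb E_z\|J_{j+1}^\top b\|^{2d}\le(2d-1)!!\,(2\omega)^d\le d!\,4^d\omega .$$
Thus $\mathbb E\{(D_j)_{ee}^d\mid\mathcal F_j\}\le d!\,(C_\varepsilon/K)^dL^{-2}$.

Since $n/L^2\le K$, the conditional log moment generating functions of the centered terms sum to at most $C_\varepsilon\theta^2/K$ for $|\theta|\le c_\varepsilon K$. The maximal inequality for the exponential supermartingale bounds the probability of a deviation $t\le1$ by $2e^{-c_\varepsilon Kt^2}$. A union bound over the $N$ edges and Assumption 3.4 prove (S.8).

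*Step 3: propagation.* Apply Lemma 4 conditionally to $(P_j,\rho_j,J_{j+1})$ for each $j<n$. Since $n\le(KL)^2$, all these bounds and (S.8) hold together with high probability. We work on that event, and put
$$\delta_j=\max_{i\le j}\|\mathcal L(Z_i-I)\|,\qquad\eta_j=5\delta_j+2\gamma/\varepsilon .$$
Write $J=J_{j+1}$. For $K\ge10$, Lemma 4 and (S.6) give
$$(1-\eta_j)J^\top J\preceq J^\top Z_jJ\preceq(1+\eta_j)J^\top J .$$
If $\eta_j\le1/2$, then $P_jJ$ has rank $K$, and
$$\Delta_j:=P_j-P_{j+1}=P_jJ(J^\top P_jJ)^{-1}J^\top P_j$$
lies between $D_j/(1+\eta_j)$ and $D_j/(1-\eta_j)$. It follows that
$$-2\eta_jD_j\preceq D_j-\Delta_j\preceq2\eta_jD_j.\tag{S.9}$$
We also have the identity
$$Z_{j+1}-Z_j=\frac{\kappa Z_j-D_j}{\rho_{j+1}}+\frac{D_j-\Delta_j}{\rho_{j+1}}.\tag{S.10}$$

Suppose that $\eta_j\le1/2$ for all $j<m$. The weights $1/\rho_{j+1}$ and $2\eta_j/\rho_{j+1}$ are nonnegative, nondecreasing and at most $1/\varepsilon$. By summation by parts, inserting either sequence of weights into the sum in (S.8) gives a matrix of norm at most $2\gamma/\varepsilon$.

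Sum (S.10) and apply $\mathcal L$. Using (S.9), order preservation and $\|\mathcal L(Z_j)\|\le1/\varepsilon$, we obtain
$$\|\mathcal L(Z_m-I)\|\le\frac{2\gamma}\varepsilon+\Big\|\sum_{j<m}\frac{2\eta_j}{\rho_{j+1}}\mathcal L(D_j)\Big\|\le\frac{4\gamma}\varepsilon+\frac{2\kappa}{\varepsilon^2}\sum_{j<m}\eta_j .$$
The last bound is nondecreasing in $m$, so it also bounds $\delta_m$. Hence
$$\eta_m\le\frac{22\gamma}\varepsilon+\frac{10\kappa}{\varepsilon^2}\sum_{j<m}\eta_j .$$
The discrete Gronwall inequality and $m\kappa\le1$ give $\eta_m\le(22\gamma/\varepsilon)e^{10/\varepsilon^2}$, which is eventually below $1/2$. By induction, $\eta_j\le1/2$ for all $j\le n$. Every subject therefore raises the rank by $K$, and $[J_1,\dots,J_n]$ has rank $nK$. ∎
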